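# The positive definiteness threshold of the Riemannian Laplace kernel on the space of symmetric positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the space $\mathcal P_m$ of $m\times m$ symmetric positive definite matrices, the Riemannian Laplace distribution has density proportional to $\exp(-d/\sigma)$, where $d$ is Rao's distance. Its Euclidean counterpart is a positive definite kernel for every $\sigma$, but curvature destroys this property when $\sigma$ is large. The present paper finds the asymptotically exact point at which this happens. For $m\ge2$, the kernel is positive definite if and only if $\sigma\le\sigma_m^*$, where $\sigma_m^*\sim4\sqrt2\,\pi/m^2$ as $m\to\infty$. More generally, the geodesic Matérn kernel of smoothness $\nu$ has critical dispersion asymptotic to $2\sqrt2\,\pi/(n+2\nu)$, where $n=\dim\mathcal P_m$, whenever $m\geq 2$ and $n+2\nu\to\infty$. The constant comes from the first conjugate point of the compact dual of $\mathcal P_m$. As an application, for large $m$, the same threshold asymptotically separates the Laplace mixtures which can be stably deconvolved in Sobolev norms from those which cannot.

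## 1 Introduction

Statistical methods for data in $\mathcal P_m$, such as diffusion tensors or covariance descriptors of images [2, 3], are often built on Rao's affine-invariant distance,

$$d^2(Y,Z)=\mathrm{tr}\,[\log(Y^{-1/2}ZY^{-1/2})]^2 .$$

In order to handle outliers, Hajri, Ilea, Said, Bombrun and Berthoumieu [1] introduced the Riemannian Laplace distribution. Its density with respect to the volume $dv(Y)=\det(Y)^{-(m+1)/2}\prod_{i\le j}dY_{ij}$ is

$$p(Y|\bar Y,\sigma)=\frac1{\zeta_m(\sigma)}\exp\left[-\frac{d(Y,\bar Y)}\sigma\right].$$

They observed that this distribution exists only for $\sigma$ below a finite value $\sigma_m$.

In Euclidean space, much of the usefulness of the Laplace density comes from the positivity of its Fourier transform. This makes it a valid kernel for classification and for Gaussian processes, and it allows its mixtures to be deconvolved. The purpose of this paper is to determine how much of this survives on $\mathcal P_m$. The answer is governed by a second critical dispersion, which is much smaller than $\sigma_m$ when $m$ is large.

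The same proof covers all the geodesic Matérn kernels,

$$k_{\nu,\sigma}(Y,Z)=\frac{\sigma^{-2\nu}}{\Gamma(\nu)}\int_0^\infty u^{\nu-1}\exp\left[-\frac u{\sigma^2}-\frac{d^2(Y,Z)}{4u}\right]du,\qquad \nu>0. \tag{1}$$

The Laplace kernel $e^{-d/\sigma}$ is the case $\nu=1/2$. A kernel is called positive definite if all its Gram matrices are positive semidefinite.

Feragen, Lauze and Hauberg [4] found numerically that the Laplace kernel can be indefinite on $\mathcal P_3$, and the role of the bandwidth was raised as an open problem in [5]. Da Costa, Mostajeran, Ortega and Said [6] used the spherical transform to show that the Gaussian kernel is never positive definite on $\mathcal P_m$ for $m\ge4$.

The closest work is that of Li [7, Theorem 2]. It proves that, for $m\ge2$, the set of $\sigma$ for which (1) is positive definite is either empty or an interval $(0,\sigma^*_{m,\nu}]$. It shows that this set is nonempty for $m=2$, and is contained in $(0,4\sqrt2/(m-2)]$ for $m\ge3$. Nonemptiness for $m\ge3$ is left open there.

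The main result below identifies both the order and the constant of the endpoint. With $n=m(m+1)/2$ and $m\ge2$,

$$\sigma^*_{m,\nu}\sim\frac{2\sqrt2\,\pi}{n+2\nu}\qquad\text{as } n+2\nu\to\infty. \tag{2}$$

The remaining sections proceed in the following way.

Section 2 writes the spherical transform on $\mathcal P_m$ as a Euclidean Fourier integral. The amplitude of this integral is continued to complex matrices and estimated there, with explicit dependence on $m$.

Section 3 studies the spherical transform of the Gaussian $e^{-d^2/4u}$ at a frequency $\lambda$, for suitably small $u$. It is positive while $2u|\lambda|$ stays below $\pi\sqrt2$ by a fixed margin, and it becomes negative in one direction just beyond this value. The number $\pi\sqrt2$ is the conjugate radius of the compact dual $\mathrm U(m)/\mathrm O(m)$.

Section 4 integrates these results over $u$ and obtains (2), which is stated precisely as Theorem 4.1.

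Section 5 shows that $\sigma\le3/m^2$ suffices for the Laplace kernel for every $m\ge2$. It then gives the consequences for kernel methods and for mixtures of Laplace distributions.

## 2 Harmonic analysis on $\mathcal P_m$

Let $\mathcal S_m$ be the space of real symmetric matrices, and let $\langle A,B\rangle=\mathrm{tr}(AB)$. The Frobenius, operator and trace norms are denoted by $|A|$, $\|A\|$ and $\|A\|_1$. Gradients and Hessians are measured using the Frobenius norm. Vectors of $\mathbb R^m$ are identified with diagonal matrices, $\dagger$ is the transpose, and $Z_k$ is the upper left $k\times k$ corner of $Z$. Throughout, $m\ge2$ and

$$R=\pi\sqrt2 .$$

### 2.1 The spherical transform as a Fourier integral

The spherical transform of an integrable $\mathrm O(m)$-invariant function $f$ is

$$\hat f(\lambda)=\int_{\mathcal P_m}f(Y)\prod_{k=1}^m\left(\frac{\det Y_k}{\det Y_{k-1}}\right)^{i\lambda_k+\rho_k}dv(Y),\qquad \rho_k=\frac{2k-m-1}4,\quad\lambda\in\mathbb R^m,$$

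where $\det Y_0=1$. Suppose that a kernel $k$ is a continuous function of the distance, and that $f=k(I,\cdot)$ is integrable. The Helgason–Fourier transform turns the integral operator with kernel $k$ on $L^2(\mathcal P_m)$ into multiplication by the continuous function $\hat f$ [8]. This gives Godement's criterion (see also [6]):

$$k\text{ is positive definite}\iff\hat f(\lambda)\ge0\text{ for all }\lambda\in\mathbb R^m. \tag{3}$$

In terms of the log-eigenvalues $r$, the volume has density proportional to $\prod_{i<j}\sinh(|r_i-r_j|/2)\le\exp(m^{3/2}|r|/2)$. The kernel (1) decays like $d^{\nu-1/2}e^{-d/\sigma}$. Hence (3) applies to it whenever $\sigma<2m^{-3/2}$, and in particular $\sigma_m\ge2m^{-3/2}$.

Put $S(x)=\sinh(x/2)/(x/2)$. For $X\in\mathcal S_m$, let $x^k_1,\dots,x^k_k$ be the eigenvalues of $X_k$, and define

$$W(X)=\prod_{k=1}^m\prod_{i<j}S(x_i^k-x_j^k)\ \prod_{k=1}^{m-1}\prod_{i,j}S(x_i^k-x_j^{k+1})^{-1/2}. \tag{4}$$

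**Proposition 2.1.** *For integrable $\mathrm O(m)$-invariant $f$,*

$$\hat f(\lambda)=\int_{\mathcal S_m}f(e^X)\,e^{i\langle\lambda,X\rangle}\,W(X)\prod_{i\le j}dX_{ij}.$$

This is a rearrangement of known integral formulae for spherical functions [10, 11]. The existence of such an amplitude goes back to Duistermaat [12], and the matching of corner eigenvalues through the exponential appears in the work of Alekseev and Meinrenken [13].

*Proof.* By [10, Proposition 1.1], the image of Lebesgue measure on $\mathcal S_m$ under the map sending a matrix to its corner eigenvalues $(y_i^k)$ is a constant times

$$\prod_{k=1}^m\prod_{i<j}|y_i^k-y_j^k|\ \prod_{k=1}^{m-1}\prod_{i,j}|y_i^k-y_j^{k+1}|^{-1/2}\ \prod_{k,i} dy_i^k \tag{5}$$

on interlacing arrays. The integrand defining $\hat f$ depends only on this array. Substitute $y_i^k=e^{x_i^k}$, and use $|e^x-e^{x'}|=e^{(x+x')/2}|x-x'|S(x-x')$.

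Write $t_k=\sum_ix_i^k=\log\det Y_k$. The volume $dv$ becomes the measure (5) in the variables $x$, multiplied by the product (4) and by

$$\exp\Big[\tfrac12\sum_{k<m}t_k-\tfrac{m-1}4t_m\Big]=\exp\Big[-\sum_k\rho_k(t_k-t_{k-1})\Big].$$

This factor cancels the exponents $\rho_k$. Now apply (5) in the opposite direction, noting that $t_k-t_{k-1}=X_{kk}$. □

### 2.2 The amplitude in the complex domain

Let $Z$ be complex symmetric. Denote by $\mu_k$ the counting measure of the eigenvalues $z_i^k$ of $Z_k$, with $\mu_0=0$. For a symmetric function $F$ vanishing on the diagonal, put $B_F(\mu)=\iint F\,d\mu\,d\mu$ and

$$\begin{aligned}L_F(Z)&=\sum_{k\le m}\sum_{i<j}F(z_i^k,z_j^k)-\frac12\sum_{k<m}\sum_{i,j}F(z_i^k,z_j^{k+1})\\&=\frac14B_F(\mu_m)+\frac14\sum_{k=1}^mB_F(\mu_k-\mu_{k-1}).\end{aligned} \tag{6}$$

The second equality follows by expanding the quadratic forms.

The even function $\ell=\log S$ is holomorphic for $|\mathrm{Im}\,z|<2\pi$. Write $L$ for $L_F$ when $F(x,y)=\ell(x-y)$, so that $W=e^L$. The imaginary parts of all the $z_i^k$ lie between the extreme eigenvalues of $\mathrm{Im}\,Z$. Therefore $L$ is holomorphic on the tube $\mathcal T$ where these extreme eigenvalues differ by less than $2\pi$.

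This tube contains $\mathcal S_m+i\theta$ for every $\theta\in\mathbb R^m$ with $|\theta|<R$. Moreover, $L(-\bar Z)=\overline{L(Z)}$, and $L$ is invariant under conjugation by diagonal sign matrices.

Although (4) has of the order of $m^3$ factors, the next two lemmas show that most of them cancel.

**Lemma 2.2** (Global bound). *For $0<r<R$ there is $C_r$, independent of $m$, such that*

$$|L(X+i\theta)|\le C_r\,m^{3/2}(1+|X|),\qquad X\in\mathcal S_m,\quad \theta\in\mathbb R^m,\quad|\theta|\le r.$$

*Proof.* Let $Z=X+i\theta$ and $\omega=\max\theta_j-\min\theta_j\le\sqrt2r<2\pi$. On the strip $|\mathrm{Im}\,z|\le\sqrt2r$, one has $|\ell(z)|\le C|z|$. Schur's inequality $\sum_i|z_i^m|^2\le|Z|^2$ then gives $|B_F(\mu_m)|\le Cm^{3/2}|Z|$.

For the other terms of (6), use the classical formula

$$\ell(z)=2\int_0^\infty\frac{1-\cos\xi z}{\xi(e^{2\pi\xi}-1)}\,d\xi .$$

With $h_k(\xi)=\mathrm{tr}\,e^{i\xi Z_k}-\mathrm{tr}\,e^{i\xi Z_{k-1}}$, it gives

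$$B_F(\mu_k-\mu_{k-1})=2\int_0^\infty\frac{1-h_k(\xi)h_k(-\xi)}{\xi(e^{2\pi\xi}-1)}\,d\xi .$$

Put $a(\xi)=\max_je^{-\xi\theta_j}$, so that $a(\xi)a(-\xi)=e^{|\xi|\omega}$. For every real $X$, one has $\|e^{i\xi Z_k}\|\le a(\xi)$. In particular, $|h_k(\xi)|\le2m\,a(\xi)$.

Let $b_k=(X_{1k},\dots,X_{k-1,k})$. Let $g(\tau)$ be $\mathrm{tr}\,e^{i\xi Z_k}$ with $b_k$ replaced by $\tau b_k$ in the last row and column. The function $g$ is even, and Duhamel's formula gives

$$|g'|\le2|\xi||b_k|\,a(\xi),\qquad|g''|\le2\xi^2|b_k|^2a(\xi).$$

Consequently, $|h_k(\xi)-e^{i\xi Z_{kk}}|=|g(1)-g(0)|\le\min(\xi^2|b_k|^2,2|\xi||b_k|)\,a(\xi)$. Together, these bounds give

$$|1-h_k(\xi)h_k(-\xi)|\le6\min(\xi^2|b_k|^2,m^2)\,e^{\xi\omega},\qquad\xi>0.$$

Since $e^{\xi\omega}/(e^{2\pi\xi}-1)\le C/\xi$, integration yields $|B_F(\mu_k-\mu_{k-1})|\le Cm|b_k|$. Finally, $\sum_k|b_k|\le\sqrt m\,|X|$. □

**Lemma 2.3** (Local bounds). *Let $D$ be a complex diagonal matrix. Let $\Omega\subset\mathbb C$ be a finite disjoint union of compact convex sets, containing the discs of radius $2\kappa$ about the diagonal entries of $D$. If $F$ is holomorphic near $\Omega\times\Omega$, then $L_F$ is holomorphic for $\|Z-D\|<\kappa$, and there*

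$$|L_F'(Z)[A]|\le Cm\|A\|_1,\qquad|L_F''(Z)[A,B]|\le Cm|A||B|.$$

*The constant depends only on $\kappa$, the length of $\partial\Omega$, and $\sup_{\Omega\times\Omega}|F|$.*

*Proof.* All corner eigenvalues lie within $\kappa$ of the diagonal entries of $D$. For $x\in\partial\Omega$, let $Q_k$ be $(x-Z_k)^{-1}$, padded with zeros to size $m$, and let $g_k(x)=\mathrm{tr}\,Q_k$. Then $\|Q_k\|\le1/\kappa$. The derivatives with respect to $Z$ satisfy $g_k'[A]=\mathrm{tr}(Q_k^2A)$ and $|g_k''[A,B]|\le C|A||B|$.

Each term $B_F$ of (6) equals $(2\pi i)^{-2}\oint\oint F(x,y)g(x)g(y)\,dx\,dy$, with $g=g_m$ or $g=g_k-g_{k-1}$. For $g=g_m$,

$$|g|\le Cm,\qquad|g'[A]|\le C\|A\|_1\le C\sqrt m\,|A|.$$

By block inversion, $Q_k-Q_{k-1}$ has rank one, so $Q_k^2-Q_{k-1}^2$ has rank at most two. Thus, for each of the $m$ differences, $|g|\le C$ and $|g'[A]|\le C|A|$. Leibniz's rule completes the proof. □

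### 2.3 A criterion for the absence of cancellation

The signs of oscillatory integrals will be determined using the following lemma.

**Lemma 2.4.** *Let $V$ be a subspace of $\mathcal S_m$, let $u,\gamma>0$, and let $\mathcal C=\{X\in V:\|X\|\le\gamma\}$. Suppose that a smooth function $M:\mathcal C\to\mathbb C$ satisfies*

$$M(-X)=\overline{M(X)},\qquad\|\nabla^2\mathrm{Re}\,M\|\le\frac1{4u},\qquad|\nabla\,\mathrm{Im}\,M(X)|\le\beta\|X\|^2.$$

*Let $\mathbb Q$ be the probability on $\mathcal C$ with density proportional to $e^{\mathrm{Re}M-|X|^2/4u}$. Then, for $A\in\mathcal S_m$ and an absolute constant $C$,*

$$\mathbb E_{\mathbb Q}\langle A,X\rangle^2\le4u|A|^2,\qquad\mathbb E_{\mathbb Q}\|X\|^4\le Cm^2u^2,\qquad\mathbb E_{\mathbb Q}\cos(\mathrm{Im}\,M)\ge1-C\beta^2m^2u^3.$$

*Proof.* The measure $\mathbb Q$ is even, its support is convex, and its negative log-density has Hessian at least $1/4u$. The Brascamp–Lieb inequality [14] gives $\mathrm{Var}\,\phi\le4u\,\mathbb E|\nabla\phi|^2$ for smooth $\phi$. This proves the first bound.

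The same inequality holds after tilting $\mathbb Q$ by the exponential of a linear function. Integrating twice gives $\mathbb E_{\mathbb Q}e^{\langle A,X\rangle}\le e^{2u|A|^2}$. A $1/4$-net of the unit sphere of $\mathbb R^m$, with at most $9^m$ points $v$, satisfies $\|X\|\le2\max_v|v^\dagger Xv|$. Hence

$$\mathbb Q(\|X\|>x)\le2\cdot9^me^{-x^2/32u}, \tag{7}$$

and the second bound follows.

Since $\mathrm{Im}\,M$ is odd, it has mean zero, so $\mathbb E_{\mathbb Q}(\mathrm{Im}\,M)^2\le4u\beta^2\,\mathbb E_{\mathbb Q}\|X\|^4$. Use $\cos x\ge1-x^2/2$. □

The same proof gives (7) for the Gaussian law on $V$ with density proportional to $e^{-|X|^2/4u}$.

**Remark 2.5.** Suppose that $M$ is holomorphic on the ball $\|X\|<\kappa$ of $V\otimes\mathbb C$, with $M(-\bar X)=\overline{M(X)}$, $M'(0)=0$ and $|M''[A,B]|\le b|A||B|$. Then $M''(0)$ is real on $V\times V$, and Schwarz's lemma bounds $M''(X)-M''(0)$ by $2b\|X\|/\kappa$. Integrating from $0$ to a real $X$ gives

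$$|\nabla\,\mathrm{Im}\,M(X)|\le b\kappa^{-1}\|X\|\,|X|\le b\kappa^{-1}\sqrt m\,\|X\|^2.$$

If the stronger bound $|M''[A,B]|\le b\|A\|\|B\|$ holds, the same argument gives $b\kappa^{-1}\|X\|^2$.

## 3 The spherical transform of the Riemannian Gaussian

In this section, $N$ is any real number with $N\ge n/2$, so that $m\le2\sqrt N$. Constants never depend on $m$ or $N$. Paragraph 3.1 gives an upper bound at all frequencies. Paragraphs 3.2 and 3.3 determine the sign on either side of $2u|\lambda|=R$.

### 3.1 Definition of $G(u,\lambda)$

Let $X$ be Gaussian on $\mathcal S_m$, with density proportional to $e^{-|X|^2/4u}$, and set

$$G(u,\lambda)=e^{u|\lambda|^2}\,\mathbb E\big[e^{i\langle\lambda,X\rangle}W(X)\big].$$

This is real because $W$ is even. By Proposition 2.1, the spherical transform of $e^{-d^2(I,\cdot)/4u}$ is $u^{n/2}e^{-u|\lambda|^2}G(u,\lambda)$, up to a positive factor depending only on $m$.

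For $\theta\in\mathbb R^m$ with $|\theta|<R$, Cauchy's theorem in the direction $\theta$, justified by Lemma 2.2, gives

$$G(u,\lambda)=e^{|\theta-2u\lambda|^2/4u}\ \mathbb E\big[e^{i\langle\lambda-\theta/2u,X\rangle}W(X+i\theta)\big]. \tag{8}$$

Gaussian concentration gives $\mathbb Ee^{a|X|}\le\exp(a\sqrt{2un}+a^2u)$ for $a\geq 0$. Thus, for $|\theta|\le r<R$,

$$\big(\mathbb E|W(X+i\theta)|^2\big)^{1/2}\le\exp\big[C_rN^{3/4}(1+Nu)\big]. \tag{9}$$

Taking for $\theta$ the projection of $2u\lambda$ onto the ball of radius $r$ yields, for all $u>0$ and all $\lambda$,

$$|G(u,\lambda)|\le\exp\left[\frac{(2u|\lambda|-r)_+^2}{4u}+C_rN^{3/4}(1+Nu)\right]. \tag{10}$$

### 3.2 Before the conjugate point

**Proposition 3.1.** *Fix $0<r<R$ and $K>0$. There is $C$ such that, for all large $N$,*

$$u\le K/N\ \text{ and }\ 2u|\lambda|\le r\quad\Longrightarrow\quad G(u,\lambda)\ge e^{-CN^{3/4}}.$$

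*Proof.* Let $r'=(r+R)/2$, and choose $\kappa>0$ with $4\kappa<2\pi-\sqrt2r'$. For $|\theta|\le r'$, apply Lemma 2.3 to $L$ with $D=i\theta$, taking for $\Omega$ the closed $2\kappa$-neighbourhood of the segment $i[\min\theta_j,\max\theta_j]$. The constants are uniform in $\theta$.

The symmetries of $L$ imply that $L'(i\theta)[A]=i\langle a(\theta),A\rangle$, where $a(\theta)$ is real and diagonal. By Lemma 2.3, $|a(\theta)|\le Cm^{3/2}$. Since $um^{3/2}\le CN^{-1/4}$, the continuous map $\theta\mapsto2u(\lambda+a(\theta))$ preserves the ball $|\theta|\le r'$ for large $N$.

By Brouwer's theorem, this map has a fixed point $\theta$. For this choice, (8) shows that $G(u,\lambda)$ is $\mathbb Ee^{M(X)}$ times a factor at least $1$, where

$$M(X)=L(X+i\theta)-i\langle a(\theta),X\rangle .$$

On the complex ball $\|X\|<\kappa$, the Hessian of $M$ is at most $Cm\le1/4u$, and $M'(0)=0$. By Remark 2.5, Lemma 2.4 applies with $V=\mathcal S_m$, $\gamma=\kappa/2$ and $\beta=Cm^{3/2}$. Here $\beta^2m^2u^3\le CN^{-1/2}$. Therefore

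$$\mathrm{Re}\,\mathbb E[1_{\mathcal C}e^M]\ge\tfrac12\,\mathbb E\big[1_{\mathcal C}|W(X+i\theta)|\big]\ge e^{-CN^{3/4}}.$$

The last step uses Lemma 2.2 on the event $\{X\in\mathcal C,\ |X|^2\le16K\}$. This event has probability at least $1/2$, by (7) and Markov's inequality.

By (7), (9) and the Cauchy–Schwarz inequality, the complement of $\mathcal C$ contributes at most $e^{-cN}$ in absolute value, for some $c>0$. This is negligible. □

### 3.3 Just beyond the conjugate point

Let $H=\mathrm{diag}(0,\dots,0,1,-1)/\sqrt2$.

**Proposition 3.2.** *For every $K\ge1$ there is $\delta_0>0$ with the following property. Fix $\delta_1\in(0,\delta_0)$. There is $C$ such that, for all large $N$, if $K^{-1}\le Nu\le K$ and $\delta=2ut-R\in[\delta_1,\delta_0]$, then*

$$G(u,tH)\le-\exp\left[\frac{\delta^2}{4u}-CN^{3/4}\right].$$

*Proof.* Constants denoted by $C$ in this proof depend at most on $K$. The number $\delta_0$ is taken small in terms of $K$, and then $N$ is taken large in terms of $K$ and $\delta_1$.

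*Step 1: the singularity of $W$.* Let $D=iRH=\mathrm{diag}(0,\dots,0,i\pi,-i\pi)$, and suppose that $\|Z-D\|<1/4$. Then $Z$ has one eigenvalue $x_\pm$ near each of $\pm i\pi$, and $Z_{m-1}$ has one eigenvalue $y$ near $i\pi$. All other corner eigenvalues lie within $1/4$ of $0$. Define the holomorphic functions

$$w=\frac{y-x_--2\pi i}{\sqrt2},\qquad q=\frac{x_+-y}{\sqrt2}.$$

Write $S(2\pi i+\sqrt2v)=iv\,e^{\ell_0(v)}$, where $\ell_0$ is holomorphic for $|v|<R$ and real on the imaginary axis. Let $\Omega$ consist of the three closed discs of radius $1/2$ about $0$ and $\pm i\pi$. For $x$ near $i\pi$ and $x'$ near $-i\pi$, set

$$F(x,x')=F(x',x)=\ell_0\big((x-x'-2\pi i)/\sqrt2\big).$$

On all other pairs of discs, set $F(x,x')=\ell(x-x')$.

In the first line of (6), only the pairs $(x_+,x_-)$ and $(y,x_-)$ distinguish $L_F$ from $L$. If also $Z\in\mathcal T$, then $\mathrm{Re}(iw)>0$ and

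$$W(Z)=i(w+q)\,(iw)^{-1/2}\,e^{L_F(Z)}, \tag{11}$$

with the principal square root. Lemma 2.3 applies to $L_F$ with absolute constants, and $L_F$ has the same symmetries as $L$.

On diagonal matrices, $L_F(\mathrm{diag}\,x)=\frac12\sum_{i<j}F(x_i,x_j)$. Hence $|L_F(D)|\le Cm$, and Lemma 2.3 gives

$$|L_F(Z)|\le Cm^{3/2}(1+|Z-D|). \tag{12}$$

Let $V=H^\perp\subset\mathcal S_m$. The derivative $L_F'(D+zH)$ vanishes on $V$. Indeed, it vanishes in the off-diagonal directions by sign symmetry, in the first $m-2$ diagonal directions because $\ell'$ is odd, and in the direction $I$ by translation invariance.

*Step 2: a change of variable.* Write $Z=D+zH+\Xi$, with $z\in\mathbb C$ and $\Xi\in V\otimes\mathbb C$. At $\Xi=0$, one has $w=z$, and first-order perturbation of simple eigenvalues gives $\partial_\Xi w=0$. Since $|w|\le1$, Cauchy's inequalities give $|w-z|\le C\|\Xi\|^2$ for $|z|,\|\Xi\|\le1/10$.

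By Rouché's theorem, there is an absolute $\kappa_0>0$ such that, for $|w|,\|\Xi\|<\kappa_0$, this relation has a unique solution $z=w+\chi(w,\Xi)$ in $|z|<1/10$. The function $\chi$ is holomorphic. After decreasing $\kappa_0$, Cauchy's inequalities give

$$|\chi|+|\partial_w\chi|\le C\|\Xi\|^2\le\tfrac12,\qquad|\chi'[A]|\le C\|\Xi\|\|A\|,\qquad|\chi''[A,B]|\le C\|A\|\|B\|, \tag{13}$$

where primes denote derivatives in $\Xi$. They also bound the first two derivatives of $\log(1+\partial_w\chi)$ in $(w,\Xi)$ by $C$. The symmetry $Z\mapsto-\bar Z$ gives $\chi(-\bar w,-\bar\Xi)=-\overline{\chi(w,\Xi)}$.

On this domain, after decreasing $\kappa_0$ again,

$$|q|\le C\big(|\Xi_{m-1,m}|^2+\|\Xi\|^4\big). \tag{14}$$

To see this, let $b$ be the last column of $Z$ without its last entry, so that $|b|\le\|\Xi\|$. The spectral projector of $Z_{m-1}$ at $y$ is symmetric and of rank one. It can be written $pp^\dagger$ with $|p-e_{m-1}|\le C\|\Xi\|$, where $e_{m-1}$ is the last basis vector. If $x_+\ne y$, the Schur complement equation reads

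$$x_+-Z_{mm}=b^\dagger(x_+-Z_{m-1})^{-1}b=\frac{(b^\dagger p)^2}{x_+-y}+O(|b|^2).$$

The left-hand side has modulus at least $5$, so $|x_+-y|\le|b^\dagger p|^2$. This proves (14).

*Step 3: deformation of the contour.* Apply (8) with $\theta=(R-\delta)H$. With $\Xi$ Gaussian on $V$, it becomes

$$G(u,tH)=\frac1{\sqrt{4\pi u}}\ \mathbb E\int_{\mathbb R-i\delta}e^{-(z-i\delta)^2/4u}\,W(D+zH+\Xi)\,dz. \tag{15}$$

Let $\mathcal C=\{\Xi\in V:\|\Xi\|\le10\delta\}$. In (8), the event $\{\Xi\notin\mathcal C\text{ or }|\mathrm{Re}\,z|>3\delta\}$ has probability at most $4\cdot9^me^{-9\delta^2/4u}$, by (7). By (9) and the Cauchy–Schwarz inequality, its contribution has modulus at most

$$\exp\left[\frac{\delta^2}u-\frac{9\delta^2}{8u}+O_{K,\delta_1}(N^{3/4})\right]\le1.$$

In the remaining part, use $w$ as the variable of integration. By (11), the integrand is $i(w+q)(iw)^{-1/2}e^{M(w,\Xi)}$, where

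$$M=-\frac{(w+\chi-i\delta)^2}{4u}+M_0,\qquad M_0=L_F\big(D+(w+\chi)H+\Xi\big)+\log(1+\partial_w\chi).$$

It is holomorphic in the disc $|w|<\kappa_0$ slit along $i[0,\infty)$. For $\Xi\in\mathcal C$, one has $|\chi|\le\delta/10$. The path lies in the lower half-plane, and its endpoints are within $\delta/10$ of $\pm3\delta-i\delta$.

Deform this path as follows. Go from its left endpoint to $-3\delta-i\delta$, and then straight to $i\delta$. Descend the left side of the slit to $0$, and ascend the right side to $i\delta$. Finally, go straight to $3\delta-i\delta$ and to the right endpoint.

On the pieces other than the two sides of the slit, $|w|\ge\delta/2$, and $w+\chi-i\delta$ is within $\delta/5$ of $\tau\delta(\pm3-2i)$ for some $\tau\in[0,1]$. Thus

$$-\mathrm{Re}(w+\chi-i\delta)^2\le\delta^2\big[(2\tau+\tfrac15)^2-(3\tau-\tfrac15)_+^2\big]\le\delta^2/5.$$

By (12), these pieces contribute at most $\exp(\delta^2/20u+CN^{3/4})$ to (15).

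At $w=ia$, the factor $(iw)^{-1/2}$ equals $ia^{-1/2}$ on the left side of the slit and $-ia^{-1/2}$ on the right side. Consequently,

$$G(u,tH)=-\frac1{\sqrt{\pi u}}\int_0^\delta a^{-1/2}\,\mathrm{Re}\,\mathbb E\big[1_{\mathcal C}\,(a-iq)\,e^{M(ia,\Xi)}\big]\,da+O\big(e^{\delta^2/20u+CN^{3/4}}\big). \tag{16}$$

*Step 4: the sign.* Fix $a\in[0,\delta]$. Then

$$M(ia,\Xi)=\frac{(\delta-a)^2+2(\delta-a)\,i\chi-\chi^2}{4u}+M_0 .$$

The functions $i\chi$ and $M_0$ have the symmetry required in Remark 2.5. Their derivatives in $\Xi$ vanish at $0$, by (13) and the end of Step 1. By Lemma 2.3, (13) and $\|H\|_1=\sqrt2$, both $\partial_wM_0$ and the Hessian of $M_0$ in $\Xi$ are bounded by $Cm$.

It follows that, on $\mathcal C$, the Hessian of $M$ is at most $C\delta/u+Cm\le1/4u$. Apply the first part of Remark 2.5 to $M_0$ and the second part to $i\chi$, and note that $|\nabla\chi^2|\le C\|\Xi\|^3$. This shows that Lemma 2.4 applies with $\beta=C\delta/u+Cm^{3/2}$.

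Since $\beta^2m^2u^3\le C\delta^2+CN^{-1/2}$, that lemma and (14) give

$$\mathbb E_{\mathbb Q}\cos(\mathrm{Im}\,M)\ge\tfrac12,\qquad\mathbb E_{\mathbb Q}|q|\le C_1u,$$

where $C_1>0$ depends only on $K$. With $J(a)=\mathbb E[1_{\mathcal C}e^{\mathrm{Re}M(ia,\Xi)}]$, the integral in (16) is therefore at least

$$\int_0^\delta a^{-1/2}\,(a/2-C_1u)\,J(a)\,da.$$

Let $a_0=30C_1u$, which is less than $\delta$ for large $N$. The integrand is positive for $a>a_0$. Since $|\partial_aM|\le C\delta/u+Cm$, the ratio $J(a)/J(0)$ lies in $[1/2,2]$ for $a\le a_0$. So the integral is at least

$$J(0)\int_0^{a_0}a^{-1/2}(a/4-2C_1u)\,da=C_1u\sqrt{a_0}\;J(0).$$

By (7), with probability at least $1/2$, one has $\|\Xi\|^2\le Cmu$. On this event, $\Xi\in\mathcal C$, $|\Xi|\le C$ and $|\chi|\le Cmu$. Then (12) gives $J(0)\ge\exp(\delta^2/4u-CN^{3/4})$. The first term of (16) dominates the second, and the proposition follows. □

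## 4 The critical dispersion

From now on, $N=n/2+\nu$ and $s=1/\sigma$.

**Theorem 4.1** (Sharp threshold). *For every $m\ge2$ and $\nu>0$, there is $\sigma^*_{m,\nu}\in(0,\infty)$ such that $k_{\nu,\sigma}$ is positive definite on $\mathcal P_m$ if and only if $\sigma\le\sigma^*_{m,\nu}$. For every $\varepsilon>0$ there is $N_0$, depending only on $\varepsilon$, such that*

$$\left|\frac{n+2\nu}{2\sqrt2\,\pi}\ \sigma^*_{m,\nu}-1\right|\le\varepsilon\qquad\text{whenever } n+2\nu\ge N_0 .$$

*In particular, the critical dispersion $\sigma_m^*=\sigma^*_{m,1/2}$ of the Laplace kernel satisfies*

$$\lim_{m\to\infty}m^2\sigma_m^*=4\sqrt2\,\pi .$$

The proof rests on Propositions 4.2 and 4.3 below. In both, $s$ is at least a fixed multiple of $N$, while $m^{3/2}\le(4N)^{3/4}$. So $f=k_{\nu,\sigma}(I,\cdot)$ is integrable for large $N$, and (1) gives

$$\hat f(\lambda)=c_{m,\nu,\sigma}\,\mathcal I(\lambda),\qquad\mathcal I(\lambda)=\int_0^\infty u^Ne^{-u(s^2+|\lambda|^2)}\,G(u,\lambda)\,\frac{du}u, \tag{17}$$

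with $c_{m,\nu,\sigma}>0$.

### 4.1 Below the threshold

**Proposition 4.2.** *Fix $\varepsilon>0$. There is $C$ such that, for all large $N$, all $s\ge(1+\varepsilon)N/R$ and all $\lambda\in\mathbb R^m$,*

$$e^{-CN^{3/4}}\le\frac{\mathcal I(\lambda)}{\Gamma(N)\,(s^2+|\lambda|^2)^{-N}}\le e^{CN^{3/4}}.$$

*Proof.* Put $t=|\lambda|$, $u_0=N/(s^2+t^2)$, $p=(1+\varepsilon)^{1/3}$ and $r=R/p$. Then

$$2u_0t\le N/s\le r/p^2,\qquad u_0\le R^2/N.$$

For $u\le p^2u_0$, Proposition 3.1 and (10) show that $G>0$ and $|\log G|\le CN^{3/4}$. This range carries at least half of the mass of the Gamma law with shape $N$ and mean $u_0$. Its contribution to (17) therefore satisfies the required bounds.

To estimate the remaining range, define

$$\Phi(u)=N\log u-u(s^2+t^2)+\frac{(2ut-r)_+^2}{4u}.$$

Then $\Phi'(u)=N/u-T(u)$, where $T(u)=s^2+\min(t^2,r^2/4u^2)$. For $u\ge pu_0$,

$$s^2+t^2\ge\frac{pN}u,\qquad s^2+\frac{r^2}{4u^2}\ge\frac{sr}u\ge\frac{p^2N}u .$$

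Hence $T\ge pN/u$, and $\Phi'\le-c(s^2+N/u)$ with $c=(1-1/p)/2$. Integrate from $pu_0$, and use $\Phi(pu_0)\le\Phi(u_0)$. For $u\ge p^2u_0$, this gives

$$\Phi(u)\le\Phi(u_0)-2c^2s^2u-cN\log(u/pu_0).$$

As $s^2\ge N^2/R^2$, the term $2c^2s^2u$ absorbs the term $C_rN^{7/4}u$ of (10). For large $N$, the range $u\ge p^2u_0$ thus contributes at most $p^{-cN}e^{\Phi(u_0)+CN^{3/4}}$ in absolute value.

By Stirling's inequality, $e^{\Phi(u_0)}\le\sqrt N\,\Gamma(N)(s^2+t^2)^{-N}$. This contribution is therefore negligible, uniformly in $s$ and $\lambda$. □

### 4.2 Above the threshold

**Proposition 4.3.** *Fix $\alpha\in(0,1)$, and let $s=\alpha N/R$. For all large $N$, there is $t>0$ with $\mathcal I(tH)<0$.*

*Proof.* Let $0<v_-<v_+$ be the roots of $\alpha^2v^2-v+1/4$. Choose $K$ with $R^2[v_-,2v_+]\subset[K^{-1},K]$, and take $\delta_0$ from Proposition 3.2. Choose $\tau$ such that

$$v_-<\frac1{2\tau}<v_+,\qquad R(2\tau v_+-1)<\delta_0 .$$

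Set $t=\tau N/R$, substitute $u=R^2v/N$ in (17), and discard the factor $(R^2/N)^N$. The relevant exponent is $N\phi(v)$, where

$$\phi(v)=\log v-(\alpha^2+\tau^2)v+\frac{(2\tau v-1)_+^2}{4v},\qquad\phi'(v)=\frac1v-\alpha^2-\min\Big(\tau^2,\frac1{4v^2}\Big).$$

For $v\ge1/2\tau$, the derivative has the sign of $v_+-v$. For $v\le1/2\tau$, it is at least $\phi'(1/2\tau)>0$. Thus $v_+$ is the unique maximum of $\phi$.

Take a small compact interval $U\subset[v_-,2v_+]$ centred at $v_+$, on which $\delta=R(2\tau v-1)$ lies in some $[\delta_1,\delta_0]$ with $\delta_1>0$. By Proposition 3.2, the contribution of $U$ is at most $-e^{N\phi(v_+)-o(N)}$.

Note that $\phi(v)\sim\log v$ at $0$ and $\phi(v)\sim-\alpha^2v$ at infinity. So there is $c>0$ such that

$$\phi(v)\le\phi(v_+)-c\,(1+v+|\log v|),\qquad v\notin U.$$

Apply (10) with $r=R-\eta$, where $0<\eta<R$ and $\eta\tau/R\le c/2$. Replacing $R$ by $r$ increases $(2ut-R)_+^2/4u$ by at most $\eta t\le cN/2$. For large $N$, the contribution of the complement of $U$ has modulus at most

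$$e^{N\phi(v_+)}\int_0^\infty e^{-cN(1+v+|\log v|)/3}\,\frac{dv}v\le e^{N\phi(v_+)-cN/3}.$$

The negative contribution of $U$ prevails. □

*Proof of Theorem 4.1.* By [7, Theorem 2], the set of $\sigma$ for which $k_{\nu,\sigma}$ is positive definite is either empty or a bounded interval $(0,\sigma^*_{m,\nu}]$. For large $N$, criterion (3) and Propositions 4.2 and 4.3 show that it is nonempty, and that

$$\frac R{(1+\varepsilon)N}\le\sigma^*_{m,\nu}<\frac R{\alpha N}.$$

Here $\varepsilon>0$ and $\alpha\in(0,1)$ are arbitrary, and $R/N=2\sqrt2\pi/(n+2\nu)$. This proves the asymptotic statement.

For arbitrary $m$ and $\nu$, the map $Y\mapsto\mathrm{diag}(Y,I)$ embeds $\mathcal P_m$ isometrically in $\mathcal P_{m'}$ for every $m'>m$. Taking $m'$ large shows that the set is always nonempty. □

## 5 Application to kernel methods and Laplace mixtures

This section concerns the Laplace kernel, $\nu=1/2$. Paragraph 5.1 supplies an explicit bound which can be used for small matrices. Paragraph 5.2 describes what changes at the threshold.

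### 5.1 A bound for every matrix size

The following argument restricts a kernel from a complex symmetric space, as was done in [7] for $m=2$.

**Proposition 5.1.** *For every $m\ge2$, the kernel $e^{-d/\sigma}$ is positive definite on $\mathcal P_m$ if $\sigma\le3/m^2$.*

*Proof.* It is enough to work on the cone of complex Hermitian positive definite matrices, which contains $\mathcal P_m$ isometrically. There, the radial volume density is $\prod_{j<k}\sinh^2((r_j-r_k)/2)$ and the Plancherel density is $\prod_{j<k}(\lambda_j-\lambda_k)^2$, up to constants. The spherical functions with real $\lambda$ are positive definite, and are a fixed positive multiple of [9, Chapter IV]

$$\frac{\det(e^{i\lambda_jr_k})}{\prod_{j<k}i(\lambda_j-\lambda_k)\sinh((r_j-r_k)/2)} .$$

Let $\varrho_j=(m+1-2j)/2$, so that $\prod_{j<k}2\sinh((r_j-r_k)/2)=\det(e^{\varrho_jr_k})$. Expanding both determinants and integrating shows that the transform of $e^{-|r|^2/4u}$ is a positive constant times

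$$u^{m^2/2}\,e^{u(|\varrho|^2-|\lambda|^2)}\prod_{j<k}\mathrm{sinc}\big(u(\lambda_j-\lambda_k)\big),\qquad\mathrm{sinc}\,x=\frac{\sin x}x .$$

Put $N'=(m^2+1)/2$ and $a^2=s^2-|\varrho|^2$, where $|\varrho|^2=m(m^2-1)/12$. The hypothesis implies $a\ge\sqrt2N'/\pi$. Indeed,

$$\frac{m^2-1}{12m^3}+\frac{(1+m^{-2})^2}{2\pi^2}\le\frac19$$

holds at $m=2$, and its left-hand side decreases for $m\ge2$.

By (1), the transform of $e^{-s|r|}$ is a positive constant times

$$(a^2+|\lambda|^2)^{-N'}\ \mathbb E\prod_{j<k}\mathrm{sinc}(\xi x_{jk}),\qquad x_{jk}=\frac{N'(\lambda_j-\lambda_k)}{a^2+|\lambda|^2},$$

where $\xi$ has the Gamma law with shape $N'$ and mean $1$. Here $|x_{jk}|\le\pi/2$ and $\sum_{j<k}x_{jk}^2\le m\pi^2/8$.

The product is nonnegative for $\xi\le2$, and it is always at least $-1/\pi$. For $\xi\le1$, it is at least $(2/\pi)^{m/2}$, because $\mathrm{sinc}\,x\ge(2/\pi)^{(2x/\pi)^2}$ for $|x|\le\pi/2$. Moreover, $\mathbb P(\xi\le1)\ge1/2$ and $\mathbb P(\xi>2)\le(2/e)^{N'}\le(2/e)^m$. The expectation is therefore at least

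$$\tfrac12(2/\pi)^{m/2}-\tfrac1\pi(2/e)^m>0.$$

Since $s>|\varrho|$, the function $e^{-s|r|}$ is square integrable. Its transform is positive and integrable against the Plancherel density. Spherical inversion expresses it as a positive mixture of positive definite functions. □

### 5.2 Reproducing spaces and deconvolution

Let $\mathcal H^a$ be the Sobolev space with norm $\|(1-\Delta)^{a/2}g\|_{L^2}$, where $\Delta$ is the Laplace–Beltrami operator of $\mathcal P_m$. For $\sigma<\sigma_m$, a mixing density $g$ produces the Laplace mixture

$$T_\sigma g(Y)=\int_{\mathcal P_m}p(Y|\bar Y,\sigma)\,g(\bar Y)\,dv(\bar Y).$$

This formula defines a bounded operator on $L^2(\mathcal P_m)$.

**Corollary 5.2.** *Fix $\varepsilon\in(0,1)$, and let $m$ be sufficiently large.*

*(i) If $\sigma\le(1-\varepsilon)\sigma_m^*$, then $T_\sigma$ is an isomorphism from $L^2(\mathcal P_m)$ onto $\mathcal H^{n+1}$. The Laplace kernel is strictly positive definite, and its reproducing kernel Hilbert space is $\mathcal H^{(n+1)/2}$, with an equivalent norm.*

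*(ii) The interval $\sigma_m^*<\sigma<\sigma_m$ is nonempty. For $\sigma$ in this interval, there are no $a,b,C\geq 0$ such that $\|g\|_{\mathcal H^{-a}}\le C\|T_\sigma g\|_{\mathcal H^b}$ for all $g\in L^2(\mathcal P_m)$.*

*Proof.* Under the Helgason–Fourier transform, $T_\sigma$ is multiplication by $\hat f/\zeta_m(\sigma)$, and $-\Delta$ is multiplication by $|\lambda|^2+|\rho|^2$.

(i) By Theorem 4.1 and Proposition 4.2, $\hat f$ lies between two positive multiples of $(1+|\lambda|^2)^{-(n+1)/2}$. This identifies the range of $T_\sigma$. It also identifies the reproducing space, which is the range of $T_\sigma^{1/2}$. That space contains all smooth compactly supported functions, so evaluations at distinct points are linearly independent. This is strict positive definiteness.

(ii) The interval is nonempty because $\sigma_m\ge2m^{-3/2}$. By (3), $\hat f$ takes a negative value, while $\hat f(0)>0$. So $\hat f$ vanishes at some real $\lambda_0$. Take unit vectors $g$ of $L^2$ whose spectra shrink to the permutations of $\lambda_0$. Their $\mathcal H^{-a}$ norms stay bounded below, whereas $\|T_\sigma g\|_{\mathcal H^b}\to0$. □

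## 6 Conclusions

The Riemannian Laplace family on $\mathcal P_m$ has two distinct critical dispersions when $m$ is large. The distribution exists at least up to $2m^{-3/2}$, but its density is a positive definite kernel only up to $(4\sqrt2\pi+o(1))/m^2$. Between the two critical values, it remains a valid statistical model, yet it is not a valid covariance, and its mixing operator has no inverse bounded between Sobolev spaces.

The threshold is reached when the complex saddle point of the spherical transform meets the first conjugate point of the compact dual. The same mechanism gives (2) for every geodesic Matérn kernel, whether it is the matrix size or the smoothness which grows. The exact value of $\sigma_m^*$ for a fixed $m$, and the rate of convergence in (2), are not determined here.
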